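# Sharp Low-Degree Threshold for Union of Subspaces-Based Random Geometry Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Gu showed that points on two subspaces can be clustered from the graph that records which inner products are large in absolute value. We determine how close the subspaces can be if the graph is processed by a low-degree polynomial. For every pair of $d$-dimensional subspaces and up to $d^{2-o(1)}$ points, the threshold is the Kesten–Stigum threshold of the block model with the same edge probabilities, including its constant. This holds although the edges are deterministic functions of the data. We also give an example in which unlimited computation succeeds with polynomially fewer points, so the barrier is computational.

## 1 Introduction

### 1.1 Motivation

Data from several classes often lie near a Union of Subspaces (UoS), with one subspace per class. A standard way to find the classes is to turn the data into a graph and partition it. Li and Gu (2019) analyzed the simplest such method. It joins two points when their absolute inner product exceeds a threshold, and applies the spectral method to the resulting Random Geometry Graph (UoS-RGG).

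Consider $N$ points on two subspaces of dimension $d$. Let $\kappa$ be one minus their squared affinity, and let $\rho=N/(2d)$. Li and Gu prove the error rate
$$O\Big(\frac{(1+\rho)\log N}{\kappa^2N}\Big)\qquad\text{when}\qquad \kappa\gtrsim\Big(\frac{\log N}{d}\Big)^{1/4}.$$
The obstacle they identify is that the edges are dependent, unlike those of the Stochastic Block Model (SBM). But dependence could also help, since it lets an algorithm predict and subtract part of the noise. This raises the following question.

- How small can $\kappa$ be, and does the dependence between edges change the answer?

We answer it for polynomials of low degree in the adjacency matrix, a class that contains subgraph counts and the matrix powers behind spectral methods. For $N\le d^{2-\eta}$ and every pair of subspaces, such polynomials correlate with the clusters precisely when $N\kappa^2$ exceeds an explicit constant, the same as in the SBM (Theorems 1 and 2). So they gain nothing from the dependence. An unrestricted estimator can gain a power of $d$ (Theorem 3).

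### 1.2 Related Works and Challenges

#### 1.2.1 Guarantees for Thresholded Graphs

Thresholding methods for subspace clustering were studied by Heckel and Bölcskei (2015). Wang et al. (2022) extended the method of Li and Gu to several subspaces with affinity bounded away from one. Kammoun and Couillet (2023) studied kernel clustering of covariance mixtures at a scale corresponding to $N\asymp d$ and $\kappa\asymp d^{-1/2}$. These works analyze particular algorithms.

The absolute value in the UoS-RGG matters. With a one-sided threshold, the latent vectors can be estimated spectrally from $d\,\mathrm{polylog}\,N$ vertices (Li and Schramm, 2023). Mao, Wu and Xu (2026) show that smooth kernels require order $d^2$ vertices for this task, but that is a statistical obstruction for noisy edges. Our example in Theorem 3 is a two-sided, high-dimensional version of the geometric block model of Galhotra et al. (2023).

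#### 1.2.2 Lower Bounds for Low-Degree Polynomials

Schramm and Wein (2022) bounded low-degree estimation by a sum of squared cumulants. Sohn and Wein (2025) obtained sharp thresholds, including Kesten–Stigum for the SBM. Both exploit noise that is independent across entries given the latent variables. The UoS-RGG has no such noise. For hard-threshold geometric graphs, the low-degree bounds we know concern testing (Bangachev and Bresler, 2024; Bok, Li and Yu, 2026).

Carpentier et al. (2025) proposed proving lower bounds through an almost orthonormal basis, and we follow that idea. Products of centered edges cannot serve as the basis. A centered triangle has mean of order $1/d$, which becomes significant when summed over all triangles once $N\gg d^{2/3}$.

We use Appell polynomials (Giraitis and Surgailis, 1986) instead, and prove that they remain almost orthonormal nearly up to $N=d^2$. The main estimate uses the gluing of polygons familiar from matrix integrals (Zvonkin, 1997). The matching estimator is the self-avoiding walk polynomial of Hopkins and Steurer (2017).

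## 2 Preliminaries and Problem Formulation

We use the semi-random model of Soltanolkotabi and Candès (2012). Let $U_+,U_-$ be orthonormal bases of two $d$-dimensional subspaces, chosen so that $U_+^\top U_-=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_r\in[0,1]$. Then
$$\kappa=1-\frac1d\sum_r\lambda_r^2 .$$
Draw uniform unit vectors $a_i\in\mathbb R^d$ and uniform labels $z_i\in\{\pm1\}$, all independently, and put $x_i=U_{z_i}a_i$. The clusters thus have size $N/2+O_{\mathbb P}(\sqrt N)$, whereas Li and Gu fix both at $N/2$.

For a fixed $t>0$, we observe
$$A_{ij}=\mathbf 1\{|\langle x_i,x_j\rangle|\ge t/\sqrt d\},\qquad i\ne j .$$
The task is to decide whether two points lie in the same subspace. Define
$$\mathrm{Corr}_D=\sup_{\deg f\le D}\frac{\mathbb E[z_1z_2f(A)]}{\sqrt{\mathbb Ef(A)^2}} .$$
The least mean squared error of a degree-$D$ estimator of $z_1z_2$ is $1-\mathrm{Corr}_D^2$. The polynomial may depend on the subspaces, and may be taken multilinear.

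**Notations.** Let $p$ and $q$ be the edge probabilities within and across clusters. Put
$$\bar p=\frac{p+q}2,\quad \epsilon=\frac{p-q}2,\quad \sigma^2=\bar p(1-\bar p),\quad \mathrm{snr}=\frac{N\epsilon^2}{\sigma^2},\quad \Delta=\min\Big\{N,\frac{d^2}N\Big\}.$$
The Kesten–Stigum threshold of the SBM with these probabilities is $\mathrm{snr}=1$.

A graph $G$ is a set of edges, $V(G)$ is the set of their endpoints, and $\partial_G=\prod_{e\in G}\partial/\partial A_e$. We write $z_e=z_iz_j$ for $e=ij$, and $\mathbb E_z$ for expectation given the labels. The positive constants $c,C$ may depend on $t$ and on the fixed parameters $\eta,\alpha$ below.

For large $d$,
$$c\kappa\le\epsilon\le C\kappa. \tag{1}$$
Indeed, let $T$ be the two-sided tail function of a coordinate of $\sqrt d\,a_1$, and let $r=\|U_-^\top U_+a_1\|$. Then $p-q=\mathbb E[T(t)-T(t/r)]$. The integrand is comparable to $1-r^2$, whose mean is $\kappa$.

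## 3 Limits of Clustering from the Graph

The main result holds for every pair of subspaces.

**Theorem 1.** *There are constants $c,C$ such that, if $\Delta\ge C$, $\mathrm{snr}\le1$ and $1\le D\le\Delta^c$, then*
$$\mathrm{Corr}_D^2\le\frac{(2D)^C}{N}\le N^{-1/2}.$$

For $N\le d^{2-\eta}$, this excludes all degrees up to a fixed power of $N$. The constant $1$ cannot be increased.

**Theorem 2.** *Fix $\eta\in(0,1/2)$. If $1+\eta\le\mathrm{snr}\le1/\eta$, $N\ge C$ and $\Delta\ge(\log N)^C$, then $\mathrm{Corr}_L\ge c$ for $L=\lceil\log N/\log(1+\eta)\rceil$.*

Let $\varphi$ be the standard normal density. Since $\mathbb E(1-r^2)^2\le3\kappa^2$, the argument for (1) gives $p-q\sim t\varphi(t)\kappa$ as $\kappa\to0$ and $d\to\infty$. The threshold is therefore
$$N\kappa^2\sim\frac{4p(1-p)}{t^2\varphi(t)^2}.$$
It depends on the principal angles only through the affinity. Numerically, the right side is smallest near $t=1.5$, where it is about $12.3$.

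Thus, for nontrivial low-degree estimation, the separation $(\log N/d)^{1/4}$ can be reduced to order $N^{-1/2}$ and no further. The next example shows that the graph can nevertheless determine the clusters below this threshold.

**Theorem 3.** *Fix $\alpha\in(1/2,1)$. Let all principal angles be equal, with $\kappa=d^{-\alpha}$, and let*
$$\kappa^{-1}\sqrt d\,\log^2d\le N\le d^2.$$
*There is an estimator, using only $A,d,t,\kappa$, whose fraction of misclassified points, up to a global sign, tends to zero in probability as $d\to\infty$.*

For example, take $\kappa=d^{-0.9}$. About $d^{1.4}$ points suffice to recover almost all labels, while low-degree polynomials need order $d^{1.8}$ points to obtain any constant correlation.

Theorem 1 is an unconditional statement about polynomials. As usual, it is evidence, not proof, that all efficient algorithms fail.

## 4 Proof of Main Results

### 4.1 Proof of Theorem 1

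The proof has three parts.

- Each vertex beyond the first two costs a factor $1/d$ in a joint cumulant of edges (Lemma 1).
- Consequently, the norm of a polynomial is determined up to constants by its mean derivatives, as it is for independent edges (Lemma 2).
- The cumulants that involve $z_1z_2$ have a small sum of squares (Lemma 3).

In this subsection and the next, snr is bounded and $\Delta$ is large. Hence $d\ge\Delta$ is large, $\sigma\asymp1$, and $\kappa\le CN^{-1/2}\le1/4$ by (1).

Let $B$ be a list of $m$ edges on $v\ge3$ vertices, in which no edge occurs more than twice. We call such a list *large*, and define its *order* by
$$b(B)=\max\{v-2,\lceil m/6\rceil\}.$$
Let $\mathcal K_z(B)$ be the joint cumulant of $(A_e)_{e\in B}$ given $z$. Let $\mathcal K_0(B)$ be the same cumulant when the two subspaces coincide.

**Lemma 1.** *If $B$ is large, $b=b(B)$ and $d\ge Cb$, then for every $z$,*
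$$|\mathcal K_0(B)|\le(2b)^{Cb}d^{-b},\qquad |\mathcal K_z(B)-\mathcal K_0(B)|\le\kappa\,(2b)^{Cb}d^{-b}.$$

**Proof.** *Step 1: interpolation.* For $0\le h\le d^{-1/2}$ and $0\le s\le1$, put
$$g_h(x)=-\frac{\log(1-\mathrm ihx)+\mathrm ihx}{2h^2}=-\frac{x^2}2\int_0^1\frac{u\,du}{1-\mathrm ihux},\qquad \mu_s=(1-s)\delta_1+\frac sd\sum_r\delta_{\lambda_r}.$$
For a real symmetric matrix $\Theta=(\theta_{ij})$, obtain $\Theta_\lambda$ by multiplying the entries with $z_i\ne z_j$ by $\lambda$. Define
$$\Phi(\Theta)=\exp\int\operatorname{tr}g_h(\Theta_\lambda)\,\mu_s(d\lambda),\qquad \zeta=\int_{\mathbb R}e^{g_h(x)}dx .$$
For a graph $E$, let
$$M(E)=\zeta^{-|V(E)|}\int\Phi(\Theta)\prod_{e\in E}\frac{\sin t\theta_e}{\pi\theta_e}\,d\Theta. \tag{2}$$
The integration variables are $\theta_e$ for $e\in E$ and $\theta_{ii}$ for $i\in V(E)$. All other entries are zero.

To interpret (2), temporarily take $a_i\sim\mathcal N(0,I_d/d)$. At $(h,s)=(d^{-1/2},1)$, the function $\Phi$ is the joint characteristic function of the variables $\sqrt d\langle x_i,x_j\rangle$ for $i<j$ and $\sqrt d(\|a_i\|^2-1)/2$. Conditioning the latter to vanish restores the spherical model. Fourier inversion, justified by (3) below, gives
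$$M(E)=\mathbb E_z\prod_{e\in E}(1-A_e).$$
At $(d^{-1/2},0)$ it gives the same moment for coinciding subspaces.

Define $F(h,s)$ by the cumulant formula (A.1) for the list $B$, replacing the moment of each sublist by $M$ of its set of edges. Then
$$F(d^{-1/2},1)=(-1)^m\mathcal K_z(B),\qquad F(d^{-1/2},0)=(-1)^m\mathcal K_0(B).$$

*Step 2: derivative bounds.* The quantity $\operatorname{Re}g_h(x)=-\log(1+h^2x^2)/(4h^2)$ increases with $h$. Also, $\mu_s$ gives mass at least $1/2$ to $\{\lambda^2\ge1/2\}$. Hence
$$|\Phi(\Theta)|\le\big(1+\|\Theta\|_F^2/(2d)\big)^{-d/8}. \tag{3}$$
The integral formula for $g_h$ gives
$$|\partial_h^kg_h(x)|\le k!\,|x|^{k+2},\qquad|\partial_x\partial_h^kg_h(x)|\le(k+2)!\,(1+|x|)^{k+2}.$$
By the Hoffman–Wielandt inequality, the eigenvalue vectors of $\Theta_\lambda$ and $\Theta$ are within distance $(1-\lambda)\|\Theta\|_F$. Moreover, $d^{-1}\sum_r(1-\lambda_r)\le\kappa$. So for $k\le2b$ and $j\in\{0,1\}$, the chain rule yields
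$$|\partial_s^j\partial_h^k\Phi|\le\kappa^j(2b)^{C(k+1)}(1+\|\Theta\|_F)^{3k+3}|\Phi|.$$

The integral (2) has dimension at most $3|E|\le18b$. The same estimates apply to $\zeta$, which equals $2\sqrt\pi$ at $h=0$ and so has modulus at least one for large $d$. Integrating with (3) gives, for nonempty $E$,
$$|\partial_s^j\partial_h^kM(E)|\le\kappa^j(2b)^{C(k+|E|)}.$$
The sublists in each term of (A.1) have total length $m\le6b$. Leibniz's rule therefore gives
$$|\partial_s^j\partial_h^{2b}F|\le\kappa^j(2b)^{Cb}.$$
By Taylor's theorem, it remains to show that the coefficients of $h^0,\dots,h^{2b-1}$ in $F$ vanish for every $s$.

*Step 3: expansion in closed walks.* The bounds above permit differentiation under the integral, so we may work with formal series in $h$. We have
$$\log\Phi=\sum_{\ell\ge2}\frac{\mathrm i^\ell h^{\ell-2}}{2\ell}\int\operatorname{tr}\Theta_\lambda^\ell\,\mu_s(d\lambda).$$
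The term $\ell=2$ exponentiates to a product of centered Gaussian factors, one for each variable. Call the remaining sum $W$. It is a sum of monomials indexed by closed walks of length $\ell\ge3$, each with a factor $h^{\ell-2}$. A step either follows an edge of $B$ or is a loop $ii$.

Introduce commuting variables $y_1,\dots,y_m$ with $y_i^2=0$, one for each entry $e_i$ of $B$. Put $u_e=\prod_{i:e_i=e}(1+y_i)-1$. Then $F$ is the coefficient of $y_1\cdots y_m$ in
$$\log\int\Phi(\Theta)\prod_e\Big(\delta_0(d\theta_e)+u_e\frac{\sin t\theta_e}{\pi\theta_e}d\theta_e\Big)\prod_{i\in V(B)}d\theta_{ii}.$$
Absorb the Gaussian factors into these one-variable integrals and normalize each to have mass one. Each normalizing factor involves at most one edge, so it does not affect our coefficient. We are left with $\log\nu(e^W)$, where $\nu$ is a normalized product functional. It is even in each variable, and the diagonal variables are centered Gaussians.

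First integrate out the diagonal variables by Wick's formula. The logarithm of the result is a sum over families of walks that are connected by a pairing of their loops, paired loops being at the same vertex. Then expand in cumulants with respect to the edge variables. Such a cumulant vanishes if its arguments split into groups with no common variable, or if some variable has odd total degree. It depends on $y_i$ only if $e_i$ is traversed.

Consequently, every family of walks contributing to $F$ has these properties:

1. Its loops are paired, and every edge of $B$ is traversed a positive even number of times.
2. It is connected through paired loops and common edges of $B$.

If its lengths are $\ell_1,\ell_2,\dots$, it carries the power $h^{2w}$, where $w=\frac12\sum_j(\ell_j-2)$. By property 1, $w$ is an integer. We must show that $w\ge b$.

*Step 4: Euler's formula.* Property 1 gives $\sum_j\ell_j\ge m$. Since $\ell_j-2\ge\ell_j/3$, we get $w\ge m/6$.

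Next regard each walk as a polygon whose corners are labeled by vertices of $B$. Glue paired loops, and glue the traversals of each edge in arbitrary pairs, matching the labels. This produces a union of closed connected surfaces.

Each surface has Euler characteristic at most two. It therefore carries at most $2+\frac12\sum(\ell_j-2)$ distinct labels, where the sum is over its faces. By property 2, the surfaces can be ordered so that each one after the first shares an edge of $B$, and hence two labels, with an earlier one. Thus $v\le2+w$. ∎

Step 3 is where the absolute value in the graph is used: it makes $\nu$ even in every edge variable.

From now on, $P$ denotes a quantity $(2D)^C$, whose exponent may increase finitely many times. By taking $c$ small and $\Delta$ large in Theorem 1, we ensure $P\le\Delta^{1/10}$ throughout. For large lists of at most $2D$ edges, Lemma 1 gives
$$|\mathcal K_z(B)|\le(P/d)^{b(B)},\qquad|\mathcal K_z(B)-\mathcal K_0(B)|\le N^{-1/2}(P/d)^{b(B)}. \tag{4}$$

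**Lemma 2.** *For every $z$ and every multilinear $f$ of degree at most $D$,*
$$\frac14\sum_G\sigma^{2|G|}(\mathbb E_z\partial_Gf)^2\le\mathbb E_zf^2\le3\sum_G\sigma^{2|G|}(\mathbb E_z\partial_Gf)^2.$$

**Proof.** Let $\sigma_e^2$ be the variance of $A_e$ given $z$, and put $\chi_e=(A_e-\mathbb E_zA_e)/\sigma_e$. With commuting variables satisfying $y_e^2=0$, define the Appell polynomials $\Psi_G$ by
$$\sum_Gy^G\Psi_G=\frac{\exp\sum_ey_e\chi_e}{\mathbb E_z\exp\sum_ey_e\chi_e}.$$
Clearing the denominator gives $\chi^H=\sum_{G\subseteq H}\mathbb E_z[\chi^{H\setminus G}]\Psi_G$. By linearity,
$$f=\sum_{|G|\le D}\Big(\prod_{e\in G}\sigma_e\Big)(\mathbb E_z\partial_Gf)\,\Psi_G.$$
Since $|\sigma_e^2-\sigma^2|\le\epsilon$, the product $\prod_{e\in G}(\sigma_e^2/\sigma^2)$ lies in $[1/2,2]$. It suffices to show that the Gram matrix of $(\Psi_G)_{|G|\le D}$ is within $1/2$ of the identity in operator norm.

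Multiply two copies of the generating function and take expectations. This expresses $\mathbb E_z\Psi_G\Psi_H$ as a sum over partitions of the disjoint union $G\sqcup H$ in which every block meets both $G$ and $H$. Each term is the product of the cumulants of the $\chi_e$ over its blocks.

A block on two vertices consists of the two copies of one edge and contributes $1$. So partitions without large blocks contribute exactly $\mathbf 1\{G=H\}$.

Consider a large block $B$ of order $b$. Call a vertex of $B$ *shared* if it belongs to both its $G$-part and its $H$-part. Let $w$ be the number of its other vertices.

- With no shared vertex, the two parts are independent and the cumulant is zero.
- With one shared vertex, rotation invariance makes the parts independent when the subspaces coincide. Hence $\mathcal K_0(B)=0$, and $w\le b+1$.
- With at least two shared vertices, $w\le b$.

In all cases, (4) bounds the contribution of the block by $N^{-w/2}(P\sqrt N/d)^b$.

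Fix $G$, and put $j=|V(H)\setminus V(G)|$ and $j'=|V(G)\setminus V(H)|$. Each of these $j+j'$ vertices is an unshared vertex of some large block. A partition whose large blocks have total order $b$ thus contributes at most
$$N^{-(j+j')/2}(P\sqrt N/d)^b.$$
The large blocks determine both $H$ and the partition, and they contain at most $6b$ edges. Given $j$ and $b$, there are at most $N^jP^b$ choices for them. Therefore
$$\sum_H\big|\mathbb E_z\Psi_G\Psi_H-\mathbf 1\{G=H\}\big|\,N^{(|V(G)|-|V(H)|)/2}\le\sum_{b\ge1}(P\sqrt N/d)^b\le\frac12 .$$
The weighted Schur test finishes the proof. ∎

Write $\mathcal C(G)=\operatorname{cum}(z_1z_2,(A_e)_{e\in G})$ for the unconditional cumulant.

**Lemma 3.** *If $\mathrm{snr}\le1$, then $\sum_{|G|\le D}\sigma^{-2|G|}\mathcal C(G)^2\le P/N$.*

**Proof.** If $G$ does not join $1$ to $2$, flip all labels in the component of $1$, which may be a single vertex. This preserves the edge variables of $G$ and negates $z_1z_2$, so $\mathcal C(G)=0$. An additional component also makes $\mathcal C(G)$ vanish, by independence. Thus we may assume that $G$ is connected and contains $1,2$.

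By the law of total cumulance,
$$\mathcal C(G)=\sum_{\pi}\operatorname{cum}\big(z_1z_2,(\mathcal K_z(B))_{B\in\pi}\big), \tag{5}$$
where $\pi$ runs over partitions of $G$, and a single edge has conditional cumulant $\bar p+\epsilon z_e$. Constants may be subtracted from the arguments. We use $\epsilon z_e$ for single edges and $\mathcal K_z(B)-\mathcal K_0(B)$ for large blocks.

Suppose $\pi$ has $\ell$ single edges and $r$ large blocks of total order $b$, so that $r\le b$. Call a vertex *terminal* if it is $1$ or $2$, belongs to a large block, or has degree at least three. Let $v$ be the number of terminals.

A nonterminal of degree one makes the term vanish, as flipping its label shows. Otherwise the single edges form $k$ paths, possibly closed, with terminal endpoints and nonterminal interiors.

In formula (A.1) for the outer cumulant in (5), a moment vanishes if it contains just one of the two edges at a nonterminal. So each path can be merged into a single argument. This leaves $1+k+r$ arguments. Using (4), $\epsilon/\sigma\le N^{-1/2}$ and the bound in Lemma 5, the term of (5) multiplied by $\sigma^{-|G|}$ has modulus at most
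$$P^{1+k+b}N^{-(\ell+r)/2}d^{-b}. \tag{6}$$

A given $G$ has at most $P^b$ partitions of total order $b$. By weighted Cauchy–Schwarz, after enlarging $P$ it suffices to sum the squares of (6) over the pairs $(G,\pi)$.

Connectivity implies
$$g:=k+r+b-(v-1)\ge0 .$$
The large blocks contain at most $b+2r$ vertices. Every other terminal except $1,2$ meets at least three path ends. Hence $v\le2+b+2r+2k/3$, which rearranges to
$$k\le3(1+r+g).$$

There are at most $N^{v-2}$ choices of terminals and $N^{\ell-k}$ choices of interior vertices. The large blocks, path endpoints and path lengths have at most $P^{1+k+b}$ choices. So the total for given $g$ and $b$ is at most
$$P^{1+g+b}N^{v-2-k-r}d^{-2b}=\frac PN\Big(\frac PN\Big)^g\Big(\frac{PN}{d^2}\Big)^b.$$
Summing the two geometric series proves the lemma. ∎

**Proof of Theorem 1.** Identity (A.2), applied to monomials, gives
$$\mathbb E[z_1z_2f]=\sum_G\mathcal C(G)\,\mathbb E\partial_Gf.$$
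Lemma 2 and Jensen's inequality give $\sum_G\sigma^{2|G|}(\mathbb E\partial_Gf)^2\le4\mathbb Ef^2$. By Cauchy–Schwarz and Lemma 3,
$$(\mathbb E[z_1z_2f])^2\le\frac{4P}{N}\,\mathbb Ef^2.\qquad∎$$

### 4.2 Proof of Theorem 2

Take $D=L$. The hypotheses make (4) and Lemma 2 applicable. Let $\Gamma$ be the set of self-avoiding paths of length $L$ from $1$ to $2$, and put
$$f=\sum_{\gamma\in\Gamma}\prod_{e\in\gamma}(A_e-\bar p).$$

For a subset $E$ of a path, expand $\mathbb E_z\prod_{e\in E}(A_e-\bar p)$ in cumulants. Only partitions into subpaths contribute, and a single edge contributes $\epsilon z_e$.

A subpath with $m\ge2$ edges has order $m-1$. It has $\mathcal K_0=0$, because the edges of a forest are independent when the subspaces coincide. Since $\epsilon\asymp N^{-1/2}$, (4) bounds its contribution by $\epsilon^m(P\sqrt N/d)^{m-1}$. A partition is specified by the junctions at which edges are merged, so
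$$\mathbb E_z\prod_{e\in E}(A_e-\bar p)=(1+\omega_E)\prod_{e\in E}\epsilon z_e,\qquad|\omega_E|\le(1+P\sqrt N/d)^L-1\le\tfrac12 .$$

It follows that
$$\mathbb E[z_1z_2f]\ge\tfrac12|\Gamma|\epsilon^L,\qquad |\mathbb E_z\partial_Gf|\le\tfrac32\epsilon^{L-|G|}\,\#\{\gamma\in\Gamma:\gamma\supseteq G\}.$$
Fix $\gamma_0\in\Gamma$ and let $\gamma$ be uniform in $\Gamma$. Lemma 2 gives
$$\mathbb Ef^2\le7|\Gamma|^2\epsilon^{2L}\sum_{G\subseteq\gamma_0}\Big(\frac N{\mathrm{snr}}\Big)^{|G|}\mathbb P(\gamma\supseteq G).$$

The term $G=\gamma_0$ of the sum is at most $2N\,\mathrm{snr}^{-L}\le2$. A proper subset with $k$ edges, and with $j$ components that avoid $1$ and $2$, has $k+j$ vertices other than $1,2$. Its probability is at most $2(2L)^jN^{-k-j}$.

For $j=0$ there are $k+1$ such subsets. For each $j\ge1$ there are at most $(L+1)^{2j+2}$ in total. The sum is therefore at most
$$2+2\sum_{k\ge0}(k+1)(1+\eta)^{-k}+O(L^5/N)\le C.\qquad∎$$

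### 4.3 Proof of Theorem 3

We use a set of anchor vertices to predict edges, and cluster the prediction errors. There will be enough anchors to predict most edges, but too few to reveal a label.

Write $\xi=(a,z)$ for a vertex and $t'=t/\sqrt{1-\kappa}$. Two vertices are adjacent when $\sqrt d|\langle a,a'\rangle|$ is at least $t$ for equal labels, or at least $t'$ for different labels. Call this kernel $A(\xi,\xi')$. It is invariant under simultaneous rotations and label flips, and these act transitively on vertices.

Take $n=\lfloor c_0\kappa^{-1}\sqrt{d/\log d}\rfloor$ anchors $(a_j,z_j)$, and put $J=n/d\in[1,d]$. Let $\phi(\xi)\in\{0,1\}^n$ list the edges from a further vertex $\xi$ to them. Put $m(\xi)=\mathbb E[z\mid(a_j,z_j)_{j\le n},\phi(\xi)]$.

**Lemma 4.** *If $c_0$ is small enough and $d$ is large, then $\mathbb Em^2\le1/2$.*

**Proof.** *Step 1: reduction to one edge.* The signs $s_j=zz_j$ are independent, and $s_j$ affects only $\phi_j$. Pinsker's inequality and the chain rule for mutual information give
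$$\tfrac12\mathbb Em^2\le I(s;\phi\mid a_1,\dots,a_n)\le n\,I(s_n;\phi_n\mid a_1,\dots,a_n,s_{<n},\phi_{<n}).$$
Under the last conditioning, $a$ is uniform on the cell consistent with $\phi_{<n}$. The cells are unions of regions cut out by at most $2n$ hyperplanes, so there are at most $(2eJ)^d$ of them.

Let $I_0=\{x:t\le|x|<t'\}$, and let $H$ be either $\{|x|\ge t\}$ or $\{|x|<t'\}$. Write $S$ and $F$ for the conditional probabilities that $\sqrt d\langle a,a_n\rangle$ lies in $I_0$ and in $H$. The $\chi^2$ bound on relative entropy bounds the last mutual information by the sum of $\mathbb E[S^2/F]$ over the two choices of $H$. Since $S\le F$, with $K=\lfloor d/\log d\rfloor$ we have
$$\frac{S^2}F\le\sum_{k<K}S^2(1-F)^k+S(1-F)^K. \tag{7}$$

Draw $a',a^{(0)},a^{(1)},\dots$ independently from the cell. Let $X',X_0,X_1,\dots$ be their inner products with $\sqrt d\,a_n$, which is independent of them.

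*Step 2: one sample in $I_0$.* We claim that for $k\le K$,
$$\mathbb E[S(1-F)^k]=\mathbb P(X_0\in I_0;\ X_1,\dots,X_k\notin H)\le C\kappa(k+1)^{-1/2}. \tag{8}$$
The $k+1$ events obtained by changing the distinguished index are disjoint and equally likely. Each puts $\max_i|X_i|$ in $[t,t')$ for the first choice of $H$, and $\min_i|X_i|$ for the second.

Project $a_n$ onto a $(k+1)$-dimensional space containing $a^{(0)},\dots,a^{(k)}$. The squared length is independent of the direction and has law $\mathrm{Beta}(\frac{k+1}2,\frac{d-k-1}2)$. By Stirling's formula, its logarithm has density at most $C\sqrt{k+1}$. The maximum and minimum are proportional to the length, and $\log(t'/t)\le\kappa$. This proves (8).

*Step 3: two samples in $I_0$.* For $k<K$, let $Y$ be the span of $a^{(0)},\dots,a^{(k)}$. The part of the sphere within distance $r$ of $Y$ is covered by $(3/r)^K$ balls of radius $2r$. Summing over cells gives
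$$\mathbb P(\operatorname{dist}(a',Y)\le r)\le(2eJ)^d(3/r)^K(Cr)^{d-1}\le e^{-d}$$
for $r=c/J$ with $c$ small.

Condition on these samples, on $a'$, and on the projection of $a_n$ onto $Y$. Then $X'$ is an affine function of a variable with density $\psi(x)\propto(1-x^2/d')_+^{(d'-3)/2}$, where $d'=d-\dim Y$. Its slope is at least $c/J$, except with probability $e^{-cd}$.

We have $\psi(x)\le Ce^{-x^2/4}$, and $|(\log\psi)'(x)|\le2|x|$ for $x^2\le d'/2$. Splitting at $|x|=2\sqrt{\log(k+1)}$ gives
$$\psi(x)\le C(k+1)^{1/4}\min_{|y-x|\le1}\psi(y)+\frac C{k+1}.$$
Each point of $I_0$ is an endpoint of an interval of length $t$ in $H$. So, off the exceptional event,
$$\mathbb P(X'\in I_0\mid\cdot)\le C\kappa J\Big[(k+1)^{1/4}\,\mathbb P(X'\in H\mid\cdot)+\frac1{k+1}\Big].$$
Integrate over the event in (8), and use $F(1-F)^k\le C(k+1)^{-1}(1-F)^{\lfloor k/2\rfloor}$. This yields
$$\mathbb E[S^2(1-F)^k]\le C\kappa^2J(k+1)^{-5/4}+e^{-cd}.$$
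By (7) and (8), $\mathbb Em^2\le Cn(\kappa^2J+\kappa/\sqrt K)+o(1)\le Cc_0+o(1)$. ∎

**Proof of Theorem 3.** *The estimator.* Let $\hat A(\xi,\xi')$ be the more likely value of $A(\xi,\xi')$ given the graph on the anchors, $\phi(\xi)$ and $\phi(\xi')$. Put $R=A-\hat A$. This residual is observable.

The graphs on $n+2$ vertices are sign patterns of polynomials of degree four in $O(nd)$ real variables. By Lemma 6, some leave-one-out rule makes $O(nd)$ mistakes among the $\binom{n+2}2$ pairs. Exchangeability and optimality of $\hat A$ give
$$\mathbb ER^2\le\delta:=Cd/n.$$

A *batch* consists of $n$ anchors and $u=\lceil\delta/\kappa^2\rceil$ further vertices $\xi'_1,\dots,\xi'_u$. Set aside $\lceil\log^{5/4}d\rceil$ disjoint batches. They contain $o(N)$ vertices, which we label arbitrarily. Let $V$ be the remaining set.

For each batch, form the matrix $(R(\xi_i,\xi'_j))_{i\in V,\,j\le u}$, center its columns, and divide by $\kappa\sqrt{u|V|}$. Call the result $Z$, and put
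$$Q=ZZ^\top(I+ZZ^\top)^{-1}.$$
Output the signs of a top unit eigenvector $w$ of the average $\bar Q$ of these matrices. Given the latent vertices in $V$, the matrices $Q$ are independent and identically distributed, with $0\preceq Q\preceq I$.

*Directions orthogonal to the labels.* Functions of $\xi$ that are even in $a$ decompose under the symmetry group into inequivalent irreducible spaces. These are the span of $1$, the span of $z$, and the spaces $\mathcal H_\ell$ and $z\mathcal H_\ell$ of spherical harmonics of even degree $\ell\ge2$. The latter have dimension at least $\binom d2$.

Let $R_\perp$ be the random function $R(\cdot,\xi'_1)$ with its components along $1$ and $z$ removed. Its law is invariant. Hence $\mathbb ER_\perp(\xi)^2\le\delta$ for every $\xi$, and by Schur's lemma its covariance operator has norm at most $\delta/\binom d2$.

Regard $R_\perp(\xi_i)$, $i\in V$, as independent vectors in the $L^2$ space of the batch. By Lemma 7, their Gram matrix has norm at most $C\delta(N/d^2+\log N)$ with probability tending to one. On that event, every unit vector $x$ orthogonal to $\mathbf 1$ and $z_V$ satisfies
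$$\mathbb E[x^\top Qx\mid V]\le\mathbb E[\|Z^\top x\|^2\mid V]\le\frac{C\delta}{\kappa^2}\Big(\frac1{d^2}+\frac{\log N}N\Big)=o(1).$$
Applying Lemma 7 across the batches shows that the compression of $\bar Q$ to $\{\mathbf 1,z_V\}^\perp$ has norm $o_{\mathbb P}(1)$.

*The label direction.* Put $f=z-m$. Given the anchors, $f$ is orthogonal to every function of $\phi$. Thus $Rf=Af$, where the kernels act as integral operators.

We have $Az=\epsilon z$. Since $A$ has Hilbert–Schmidt norm at most one, its eigenvalues on $\mathcal H_\ell$ and $z\mathcal H_\ell$ are $O(1/d)$. As $f\perp1$ and $\kappa\ge1/d$, (1) and Lemma 4 give
$$\|Af\|_2\le C\kappa,\qquad\mathbb E\langle z,Af\rangle=\epsilon(1-\mathbb Em^2)\ge c\kappa.$$

Let $g(\xi)=(\kappa u)^{-1}\sum_jR(\xi,\xi'_j)f(\xi'_j)$. By invariance, for every fixed $\xi$,
$$\mathbb Eg(\xi)=\beta z\ \text{ with }\beta\ge c,\qquad\mathbb Eg(\xi)^2\le C+\frac{4\delta}{u\kappa^2}\le C.$$
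Let $v$ be the centered and normalized version of $z_V$. In the identity
$$v^\top Qv=\max_y\big(2v^\top Zy-\|Zy\|^2-\|y\|^2\big),$$
take $y_j=sf(\xi'_j)/\sqrt u$ for a small constant $s>0$. When the labels in $V$ are asymptotically balanced, this gives
$$\mathbb E[v^\top Qv\mid V]\ge2s\beta(1-o(1))-Cs^2\ge c.$$

By averaging over batches, the top eigenvalue of $\bar Q$ is at least $c/2$ with probability tending to one. Then $(c/2)ww^\top\preceq\bar Q$, and $w\perp\mathbf 1$ because $\bar Q\mathbf 1=0$. The compression bound now gives $\min_\pm\|w\pm v\|=o_{\mathbb P}(1)$. Since $v_i=(1+o_{\mathbb P}(1))z_i/\sqrt{|V|}$ uniformly in $i$, only $o_{\mathbb P}(N)$ signs are wrong. ∎

## 5 Conclusion

Up to nearly $d^2$ points, the UoS-RGG of any two subspaces has the low-degree clustering threshold of an SBM. This fixes how far the separation condition of Li and Gu can be relaxed within that class of methods. For equal principal angles the graph contains enough information to go polynomially further, and low-degree polynomials cannot extract it.

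Two questions remain: the low-degree threshold for $N\gtrsim d^2$, and the information-theoretic threshold for arbitrary principal angles.

## Appendix A: Auxiliary Lemmas

The following results are standard.

**Lemma 5** (Cumulants; the last statement is due to Brillinger, 1969). *Define*
$$\operatorname{cum}(X_1,\dots,X_m)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{i\in B}X_i, \tag{A.1}$$
*where $\pi$ runs over partitions of $\{1,\dots,m\}$. This expression is multilinear and has modulus at most $m^{2m}\prod_i\|X_i\|_\infty$. It vanishes when its arguments split into two nonempty groups across which all moments factor. Also,*
$$\mathbb E\Big[X_0\prod_{i\in H}X_i\Big]=\sum_{G\subseteq H}\operatorname{cum}(X_0,(X_i)_{i\in G})\,\mathbb E\prod_{i\in H\setminus G}X_i. \tag{A.2}$$
*Finally, a joint cumulant equals the sum, over partitions of its arguments, of the joint cumulant of the conditional cumulants of the blocks.*

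**Lemma 6** (Warren, 1968; Goldberg and Jerrum, 1995; Haussler, Littlestone and Warmuth, 1994). *Let finitely many polynomials $p_e$ have degree at most four in $k$ real variables. The family of vectors $(\mathbf 1\{p_e(x)\ge0\})_e$ has VC dimension $O(k)$. For any family of binary vectors of VC dimension $k'$, there are rules predicting each coordinate from all the others that make at most $k'$ mistakes on every member of the family.*

**Lemma 7** (Matrix Chernoff; a consequence of Tropp, 2015, Theorem 7.2.1). *Let $X_i$ be independent positive semidefinite matrices with $\|X_i\|\le1$ and $\sum_i\mathbb E\operatorname{tr}X_i\le N^2$. With probability at least $1-1/N$,*
$$\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+C\log N.$$

The bound does not involve the size of the matrices. By increasing finite-dimensional projections, it also holds for operators on a separable Hilbert space.
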